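# Multi-Distribution Learning of Arbitrary Classes in Few Rounds with Predictions on Loss Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning from $k$ distributions that can be sampled in only a few adaptive rounds. For VC classes, Haghtalab, Montasser and Qiao (2025) reach near-optimal sample complexity in $\tilde O(\sqrt k)$ rounds and leave open how many rounds are necessary. We answer this question as a special case of a trade-off for arbitrary classes and bounded losses. Let $M(\alpha)$ be the sample size at which the Rademacher complexity of the class falls below $\alpha$. We first prove that, in the worst case, reaching accuracy $\epsilon$ in $r$ rounds costs $\Omega(kM(\Theta(r\epsilon))/r)$ samples. We then give an algorithm that buys a prediction of the loss matrix once and reuses it throughout, without discretizing the class. It needs only $\tilde O(k^{1/3})$ rounds for every class, and this is optimal for VC classes. The exponent $1/3$ is not universal. When $M(\alpha)=\alpha^{-q}$ with $q>2$ and $\epsilon$ is polynomially small in $k$, the optimal number of rounds is $\tilde\Theta(k^{1/(q+1)})$.

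## 1 Introduction

Multi-distribution learning (MDL) asks for one predictor that does well on each of several data sources. It underlies collaborative learning (Blum et al., 2017), agnostic federated learning (Mohri et al., 2019) and group distributionally robust optimization (Sagawa et al., 2020). Its cost depends on how often the learner may reconsider where to sample.

An instance consists of a known class $\mathcal H$, a known loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and unknown distributions $D_1,\dots,D_k$ on $\mathcal Z$. The *loss matrix* $L$ has one row per distribution and one column per hypothesis, with entries $L_i(h)=\mathbb E_{z\sim D_i}\ell(h,z)$. The learner seeks a mixture of hypotheses whose worst loss over the rows is within $\epsilon$ of optimal.

For VC dimension $d$, one round of sampling solves the problem with $\tilde O(dk/\epsilon^2)$ samples. With unlimited adaptivity the optimal number is $\tilde\Theta((d+k)/\epsilon^2)$ (Haghtalab et al., 2022; Zhang et al., 2024; see also Peng, 2024). The algorithm of Zhang et al. takes $O(\epsilon^{-2}\log k)$ rounds, and Haghtalab et al. (2025) obtain $\tilde O(\sqrt k)$ rounds. Their polynomial lower bounds concern an oracle abstraction. For MDL itself, even polylogarithmically many rounds had not been excluded.

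Our starting point is the work of Lyu, Jiang and Cheung (2025) on Markov decision processes. They let a predicted matrix of unknown quality steer a minimax solver, while sampled estimates keep the solver correct. MDL is also a bilinear minimax problem. No prediction is supplied, but the learner can buy a rough one in its first round. This leads to the question (Que): *How many rounds can such a prediction save for a general hypothesis class, and can any other method save more?*

The answer is governed by the complexity profile $M(\cdot)$ of the class, defined in Section 2.2.

**Impossibility Result.** In Section 3 we show that $r$ rounds require $\Omega(kM(128r\epsilon)/r)$ samples in the worst case over classes with a given profile. For VC classes the bound is $\Omega(dk/(r^3\epsilon^2))$. Both bounds hold for all learners, including improper ones.

**Leverage a Prediction for Any Class.** In Section 4 we present Predict-and-Probe Hedge (PPH). With $c=1/180$ and any integer $T\ge1$, it uses $\tilde O(T)$ rounds and
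$$\tilde O\left(M(c\epsilon)+\frac{k}{\epsilon^2}+\frac kT\,M(cT\epsilon)+\frac{k}{T^3}\min\left\{M(c\epsilon),\frac k{\epsilon^2}\right\}\right)\tag{1}$$
samples. The class needs no finite dimension of any kind.

**Round Complexity.** Section 5 derives the following bounds.

| Class | Samples | Rounds |
|---|---|---|
| Arbitrary | $\tilde O(M(c\epsilon)+k/\epsilon^2)$ | $\tilde O(\min\{k^{1/3},1/\epsilon\})$ |
| VC dimension $d$, every $\epsilon$ | $\tilde O((d+k)/\epsilon^2)$ | $\tilde\Theta(\min\{k^{1/3},d^{1/3},1/\epsilon\})$ |
| $M(\alpha)\le\alpha^{-q}$, $q>2$, $\epsilon\le k^{-2/(q-2)}$ | $\tilde O(\epsilon^{-q})$ | $\tilde\Theta(k^{1/(q+1)})$ |

Thus richer classes need less adaptivity to reach their own sample budget. Appendix D lists what remains open.

### 1.1 More about Prediction $\hat L$

Our prediction is the empirical loss matrix of a small sample from each row. That sample is too small to estimate any row uniformly over $\mathcal H$, so we measure the error across rows. At tolerance $\theta$, let
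$$\mathrm{Dist}_\theta(L,\hat L)=\sup_{h\in\mathcal H}\sum_{i=1}^k\big(|\hat L_i(h)-L_i(h)|-\theta\big)_+ .$$
Roughly $M(\theta/4)/T$ samples per row make this $O(T\theta)$. Each hypothesis is then badly mispredicted on only $O(T)$ rows. The learner does not know which rows these are, and they vary with the hypothesis.

### 1.2 Techniques Overview: How to Leverage $\hat L$?

Take $\theta$ of order $T\epsilon$. If no proposed mixture exceeds the optimal value by more than $O(\theta)$ on any row, multiplicative weights finish in $\tilde O(T)$ stages. We test each proposal with fresh samples. If it fails on some row, we discard it and sample that row heavily.

The difficulty is to bound the number of failures. Minimizing the predicted loss may select a hypothesis that overfits a new row every time. We instead draw three independent predictions. One penalizes predicted loss, and the other two *reward* hypotheses on which they disagree. A failed proposal shows that the remaining hypotheses could overfit that row, or were being held back by its penalty. Either way, sampling the row lowers the best attainable score by about $\theta$. The score has range $O(T\theta)$, so only $O(T)$ proposals fail.

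The predictions are reused, so later choices depend on them. We pay for this with a single union bound over the possible records of the run.

### 1.3 Related Work

The closest work is Haghtalab et al. (2025), which introduced the sample–round trade-off for MDL. Appendix A gives a comparison. Reusing pooled samples whose sizes follow the running maximum of the weights is due to Zhang et al. (2024), who also treat Rademacher classes. Passing from finite to infinite classes was itself an open problem for the sample complexity (Awasthi et al., 2023). Hanashiro et al. (2026) study MDL under bounded label noise.

Several other ingredients are borrowed. Raising unnormalized weights on violated constraints goes back to Clarkson (1995). The disagreement between two samples is the maximal discrepancy of Bartlett et al. (2002), who use it as a penalty where we use it as a reward. Counting transcripts to justify data reuse follows Dwork et al. (2015). Our lower bound has the chain structure of Nemirovski (1994). Parity functions also appear in the realizable lower bound of Haghtalab et al. (2025).

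### 1.4 Notations

We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. The set $\Delta(\mathcal H)$ consists of the finitely supported distributions on $\mathcal H$. True and empirical losses extend linearly to it. A tilde hides polylogarithmic factors in $k$, $T$, $1/\epsilon$, $1/\delta$ and $M(c\epsilon)$.

For measurability, $\mathcal H$ is countable. This covers every class with a countable pointwise dense subclass. Each supremum over mixtures in our algorithm is then a countable supremum of maxima over simplices, and near-maximizers are chosen measurably.

## 2 Preliminaries

### 2.1 Minimax Formulation

The value of the instance is
$$\mathrm{OPT}=\inf_{p\in\Delta(\mathcal H)}\max_{i\in[k]}L_i(p).$$
A mixture $p$ is *$\epsilon$-optimal* if $\max_iL_i(p)\le \mathrm{OPT}+\epsilon$. This is at least as demanding as competing with the best single hypothesis.

### 2.2 Complexity Profile

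With independent uniform signs $\sigma_j$, define
$$\rho(n)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{h\in\mathcal H}\sum_{j=1}^n\sigma_j\ell(h,z_j),\qquad M(\alpha)=\min\{n\ge1:\rho(n')\le\alpha n'\text{ for all }n'\ge n\}.$$
We assume only that $M$ is finite. By Jensen's inequality, $\rho$ is nondecreasing. A VC class with the 0–1 loss has $M(\alpha)=\tilde O(d/\alpha^2)$, by the lemmas of Sauer and Massart. Bounded Lipschitz functions on $[0,1]^q$ with a Lipschitz loss have $M(\alpha)=O(\alpha^{-q})$ for $q>2$ (von Luxburg and Bousquet, 2004).

**Lemma 1.** *For every integer $T\ge1$, $M(T\alpha)\le1+3M(\alpha)/T^2$.*

**Lemma 2.** *Let $\alpha>0$ and $\Lambda\ge\max\{8,\ln(4k)\}$. Let $\mathcal N$ be a set of at most $2\Lambda$ integers, each at least $4\Lambda/\alpha^2$. Let $\bar L_i^{\,n}$ be the empirical loss on the first $n$ of a sequence of independent draws from $D_i$. With probability at least $1-e^{-\Lambda}$, all $(n_i)\in\mathcal N^k$ and $p\in\Delta(\mathcal H)$ satisfy*
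$$\sum_{i}n_i\big(|\bar L_i^{\,n_i}(p)-L_i(p)|-\alpha\big)_+\le\frac\alpha2\Big(M(\alpha/4)+\frac{\Lambda}{\alpha^2}\Big).$$

Both lemmas are proved in Appendix C.1.

## 3 An Impossibility Result

**Definition 1.** An *$(r,n)$-learner* samples in $r$ rounds. In each round it chooses how many draws to request from each $D_i$, as a function of its random seed and the earlier draws. It requests at most $n$ draws in total. It is *$\epsilon$-accurate* for a class if, for all $D_1,\dots,D_k$, its output is $\epsilon$-optimal with probability at least $2/3$.

In this section, data are pairs $(x,y)$ with $y=\pm1$, predictors are functions $f$ into $[-1,1]$, and the loss is $(1-yf(x))/2$. For a possibly randomized classifier with mean prediction $f$, this is the expected 0–1 loss. The learner may output any such $f$.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds whenever $r\ge1$, $k\ge8r$ and $0<\epsilon\le1/(128r)$.*

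*(a) Let $\nu:(0,1]\to[1,\infty)$ be such that $\alpha^2\nu(\alpha)$ is nonincreasing and $\nu(128r\epsilon)\ge48r\ln(k/\epsilon)$. There is a class with $M\le\nu$ for which every $\epsilon$-accurate $(r,n)$-learner has*
$$n\ge c_0\,\frac kr\,\nu(128r\epsilon).$$

*(b) If $d\ge48r\ln(16k)$, there is a binary class of VC dimension at most $d$ for which every $\epsilon$-accurate $(r,n)$-learner has $n\ge c_0\,dk/(r^3\epsilon^2)$.*

Theorem 1 is proved in Appendix B. By Lemma 1, the monotonicity assumed in (a) holds for every profile up to constants and rounding. The theorem also holds against the weaker benchmark of the best single hypothesis.

We give some intuition for the proof. The rows form $8r$ groups, each hiding one active row among decoys. Active row $j$ rewards a parity given by the first $j$ blocks of a secret and penalizes the parity given by the first $j-1$ blocks. Repairing one active row therefore damages the next, and an accurate predictor must know the whole secret. An active row looks like a decoy until the preceding blocks are known. The learner can advance by one block per round, or it can pay to sample all the decoys as well.

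## 4 Leverage the Prediction $\hat L$

We first solve the problem for a target value $\tau>\mathrm{OPT}$, and find $\tau$ by bisection afterwards. Write $e_i(p)=L_i(p)-\tau$ for the *excess* on row $i$. For $\epsilon,\delta\in(0,1)$, put $\alpha=\epsilon/45$, take an integer $1\le T\le\lceil1/\alpha\rceil$, and set
$$\theta=T\alpha,\qquad \Lambda=\Big\lceil8+\ln\frac{kT\,M(\alpha/4)}{\alpha\delta}\Big\rceil,\qquad N=M(\alpha/4)+\frac\Lambda{\alpha^2},$$
$$S=T(\Lambda+8),\qquad K=\min\{2k\Lambda,\lceil\alpha^2N\rceil\}.$$
The three sample sizes are
$$n_0=\Big\lceil\frac{M(\theta/4)}T+\frac{12\Lambda K}{T\theta^2}+\frac{13\Lambda^2}{\theta^2}\Big\rceil,\qquad n_{\min}=\Big\lceil\frac{4\Lambda}{\alpha^2}\Big\rceil,\qquad n_{\rm ev}=\Big\lceil\frac{2S\Lambda}{\theta^2}\Big\rceil .$$

### 4.1 Loss Estimators

#### 4.1.1 Stochastic Estimators

Each row keeps a growing *pool* of $n_i$ samples, with empirical loss $\bar L_i$. The pools restrict the proposals to the convex set
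$$\Big\{p:\ \sum_in_i\big(\bar L_i(p)-\tau-\alpha\big)_+\le\alpha N\Big\}.\tag{2}$$
Each proposal is also evaluated on fresh samples.

#### 4.1.2 Predicted Estimators

In the preparation round we draw three independent samples of size $n_0$ from every row. They give predictions $\hat L^0,\hat L^1,\hat L^2$. The *disagreement* and the *score* of row $i$ are
$$B_i(p)=\mathbb E_{h\sim p}\big(\hat L^1_i(h)-\hat L^2_i(h)-2\theta\big)_+,$$
$$s_i(p)=2\min\{B_i(p),2\theta\}-\big(\hat L^0_i(p)-\tau-20\theta\big)_+ .\tag{3}$$
The function $B_i$ is linear, so $s_i$ is concave. The next lemma is the main step of the analysis.

**Lemma 3.** *Fix a row $i$, convex sets $\emptyset\ne V'\subseteq V\subseteq\Delta(\mathcal H)$ with $e_i\le4\theta$ on $V'$, and a bounded concave function $g$ on $V$. Suppose none of these depends on the preparation samples of row $i$. Then there is a random variable $\xi\ge0$, determined by those samples, with $\mathbb E e^{n_0\xi^2/2}\le5$ and the following property. Whenever some $p_1\in V$ satisfies*
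$$(g+s_i)(p_1)\ge\sup_V(g+s_i)-\theta\quad\text{and}\quad e_i(p_1)\ge34\theta,$$
*we have*
$$\sup_V(g+s_i)\ \ge\ \sup_{V'}g+\theta-3\xi^2/\theta .$$

Lemma 3 is proved in Appendix C.2.

### 4.2 Algorithm Description

**Algorithm 1: Predict-and-Probe Hedge (PPH) with target $\tau$**

*Preparation (one round).* Form the scores (3). Set $V=\Delta(\mathcal H)$ and $U=[k]$, and set $n_i=n_{\min}$ and $\hat X_i=0$ for all $i$. Rows outside $U$ are called *flagged*.

For stages $t=1,\dots,S$:

1. Double each $n_i$ as often as needed to ensure $n_i\ge\frac{2N}k\exp(\hat X_i/(36\theta))$, and also $n_i\ge N/T$ if $i$ is flagged. Fail if $\sum_i(n_i-n_{\min})>4\Lambda N$.
2. Enlarge the pools to these sizes (one round). Intersect $V$ with the set (2), and fail if the result is empty.
3. Choose $p_t\in V$ that maximizes $\sum_{i\in U}s_i$ over $V$ to within $\theta$.
4. Draw two fresh samples of size $n_{\rm ev}$ from each row (one round). Let $\tilde L_{t,i}$ and $\tilde L'_{t,i}$ be the two empirical losses of $p_t$.
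5. If $\tilde L_{t,i}>\tau+35\theta$ for some $i\in U$, remove one such $i$ from $U$. Otherwise *accept* $p_t$ and add $\tilde L'_{t,i}-\tau-2\alpha$ to $\hat X_i$ for every $i$.
6. Once $T\Lambda$ proposals have been accepted, return their average $\bar p$.

Fail if no mixture has been returned after stage $S$.

The predictions enter only in Step 3. They influence how many proposals are discarded, while the pools and the fresh samples determine the accuracy of the output. If $T=\lceil1/\alpha\rceil$, then $\theta\ge1$ and no row can be flagged. In that case we skip the preparation and choose any $p_t\in V$.

### 4.3 Analysis for Sample Complexity

**Lemma 4.** *If $\tau>\mathrm{OPT}$, then with probability at least $1-6e^{-\Lambda}$, PPH returns $\bar p$ with $\max_iL_i(\bar p)\le\tau+42\alpha$.*

Lemma 4 is proved in Appendix C.3. Bisection on $\tau$ gives our main result, proved in Appendix C.4.

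**Theorem 2.** *For every class, every $\epsilon,\delta\in(0,1)$ and every integer $T\ge1$, there is a learner that outputs an $\epsilon$-optimal mixture with probability at least $1-\delta$. It uses $\tilde O(T)$ rounds, and its number of samples is bounded by (1). If $T\ge45/\epsilon$, the last two terms of (1) can be omitted.*

The first two terms of (1) pay for the pools and the evaluations. The third pays for the prediction and corresponds to the bound in Theorem 1(a). The fourth pays for reusing the prediction. The third term involves the complexity of the class only at the coarse scale $T\epsilon$, which is why nonparametric classes need fewer rounds.

### 4.4 Sketch Proof for Lemma 4

Let $\Psi_t$ be the supremum in Step 3 of stage $t$. The three predictions satisfy $\mathrm{Dist}_\theta\le T\theta/2$, so $\Psi_t$ lies between $-T\theta/2$ and $2T\theta$. An accepted stage cannot increase $\Psi_t$. By Lemma 3, a flag decreases it by $\theta$ up to a noise term. A flagged row never appears in the objective again, so the noise terms can be integrated one at a time. This bounds the number of flags by $O(T)$.

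In an accepted stage every excess is $O(\theta)$. Constraint (2) then limits the growth of the total weight to $O(1/T)$ per stage. No single weight can become large, so every row has small average excess.

## 5 Consequences for Round Complexity

Lower bounds here are in the worst case over the stated family of classes. Trade-offs are stated up to polylogarithmic factors in both rounds and samples.

**Corollary 1 (Arbitrary classes).** *Every class can be learned in $\tilde O(T)$ rounds with $\tilde O\big(M(c\epsilon)(1+k/T^3)+k/\epsilon^2\big)$ samples. In particular, $\tilde O(M(c\epsilon)+k/\epsilon^2)$ samples suffice with*
$$\tilde O\big(1+\min\{k^{1/3},(\epsilon^2M(c\epsilon))^{1/3},1/\epsilon\}\big)\text{ rounds.}$$

*Proof.* Apply Lemma 1 to the third term of (1). Then take $T=\lceil\min\{k,\epsilon^2M(c\epsilon)\}^{1/3}\rceil$ or $T=\lceil45/\epsilon\rceil$. ∎

**Corollary 2 (VC classes).** *For VC dimension $d$ and $r\le1/(128\epsilon)$, the sample complexity with $r$ rounds is $\tilde\Theta((d+k+dk/r^3)/\epsilon^2)$. The number of rounds needed to learn with $\tilde O((d+k)/\epsilon^2)$ samples is $\tilde\Theta(\min\{k^{1/3},d^{1/3},1/\epsilon\})$.*

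*Proof.* The upper bounds follow from Corollary 1. Haghtalab et al. (2022) prove that $\Omega((d+k)/\epsilon^2)$ samples are necessary with any number of rounds. If $k<8r$ or $d<48r\ln(16k)$, then $dk/r^3=\tilde O(d+k)$ and their bound suffices. Otherwise Theorem 1(b) supplies the remaining term.

Finally, a learner with $\tilde O((d+k)/\epsilon^2)$ samples either violates a hypothesis of Theorem 1(b) or has $r^3=\tilde\Omega(\min\{d,k\})$. Each case gives the claimed lower bound on $r$. ∎

**Corollary 3 (Nonparametric classes).** *Fix $q>2$. Let $k$ be sufficiently large and $\epsilon\le k^{-2/(q-2)}$. For classes with $M(\alpha)\le\alpha^{-q}$ on $(0,1]$, and for $r\le k^{1/(q+1)}$, the sample complexity with $r$ rounds is*
$$\tilde\Theta\big(k\,\epsilon^{-q}/r^{q+1}\big).$$
*Hence $\tilde\Theta(k^{1/(q+1)})$ rounds are necessary and sufficient to learn with $\tilde O(\epsilon^{-q})$ samples.*

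*Proof.* The assumption gives $k^2/\epsilon^2\le\epsilon^{-q}$, so (1) is $\tilde O(\epsilon^{-q}(1+k/T^{q+1}))$. It also gives $\epsilon^{-q/2}\ge k$, so $\epsilon^{-q}/(k\ln(k/\epsilon))$ tends to infinity with $k$. Since $r^{q+1}\le k$, the hypotheses of Theorem 1(a) hold for $\nu(\alpha)=\alpha^{-q}$ once $k$ is large. ∎

## A More Detailed Discussions on Existing Works

### A.1 Comparing with Haghtalab et al. (2025)

Their algorithm runs Hedge on the rows and samples only when the weights leave a region in which the current data are reliable. Their oracle model gives no information outside that region. PPH uses coarse information about every row, including rows of negligible weight, so it lies outside their model. Our lower bound is statistical and applies to every learner.

An alternative would be to replace $\mathcal H$ by a finite cover. For VC classes, the standard cover that is accurate on all $k$ rows costs $\tilde O(dk/\epsilon)$ samples, which exceeds the budget when $\epsilon\gg1/\min\{d,k\}$. For nonparametric classes, a cover at scale $\epsilon$ loses the dependence on $M(cT\epsilon)$ that gives Corollary 3.

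### A.2 Comparing with Lyu et al. (2025)

We take their division of labor. A matrix prediction is fixed in a preparation phase, it steers the minimax iteration, and samples correct it. We also follow them in reusing past samples. Their prediction enters through an optimistic entropic update on a finite simplex, and its error is a maximum over rows. Our simplex has unbounded dimension, and our prediction may be poor on every row for some hypothesis. We therefore use the score (3) and the error $\mathrm{Dist}_\theta$. Our proofs do not rely on their theorems.

## B Proof for Section 3

### B.1 Notations and Auxiliary Results

We use the following standard facts here and in Appendix C (see Boucheron et al., 2013).

- *Bounded differences.* If changing the $j$-th of several independent variables changes $Y$ by at most $c_j$, then $\Pr(Y-\mathbb EY>x)\le\exp(-2x^2/\sum_j c_j^2)$.
- *Symmetrization.* For independent $z_1,\dots,z_n$ and fixed signs $\zeta_j$, $\mathbb E\sup_h\sum_j\zeta_j(\ell(h,z_j)-\mathbb E\ell(h,z_j))\le2\rho(n)$.
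- *Massart's lemma.* For a finite set $A\subseteq[-a,a]^n$, $\mathbb E\max_{v\in A}\sum_j\sigma_jv_j\le a\sqrt{2n\ln|A|}$.
- Total variation distance is at most $\frac12\sqrt{\chi^2}$.

For binary vectors $\varphi,u$, write $\chi_\varphi(u)=(-1)^{\langle\varphi,u\rangle}$.

### B.2 Proof for Theorem 1

Let $m=8r$ and $w=\lfloor k/m\rfloor\ge k/(2m)$. Take $a,\beta\in(0,1]$ with $a\beta=16m\epsilon$, and an integer $b\ge5\ln(16k/a)$. We construct a class on which every $(r,n)$-learner with
$$n\le kb/(320\beta^2)\tag{4}$$
succeeds with probability at most $1/2$ on a random instance. Step 6 chooses the par.

**Step 1: the instance.** Block $0$ of the domain is a single point $0$. For $j\in[m]$, block $j$ is $\{j\}\times\mathbb F_2^{jb}$. For $\varphi\in(\mathbb F_2^b)^m$, let $\varphi_{\le j}$ denote its first $j$ components. The class consists of the functions
$$h_\varphi(0)=1,\qquad h_\varphi(j,u)=a\chi_{\varphi_{\le j}}(u).$$

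Form $m$ groups of $w$ rows. Any remaining row always emits $(0,+1)$. Independently and uniformly, draw a secret $\omega\in(\mathbb F_2^b)^m$ and an *active* row $I_j$ in each group $j$.

A row in group $j$ emits $(0,+1)$ with probability $1/2$. With probability $1/4$ each, it emits a uniform point of block $j$ or of block $j-1$. In these two cases an inactive row gives a uniform label. The active row gives a label with mean

- $\beta\chi_{\omega_{\le j}}(u)$ on block $j$;
- $-\beta\chi_{\omega_{\le j-1}}(u)$ on block $j-1$, if $j\ge2$;
- $-a\beta$ on block $0$, if $j=1$.

For a predictor $f$, put $x_0=af(0)$ and $x_j=\mathbb E_uf(j,u)\chi_{\omega_{\le j}}(u)$. On active row $j$,
$$\mathbb E[yf(x)]=f(0)/2+\beta(x_j-x_{j-1})/4 .$$
The hypothesis $h_\omega$ has loss at most $1/4$ on every row. So a successful $f$ has $\mathbb E[yf(x)]\ge1/2-2\epsilon$ on every row. As $f(0)\le1$, this forces $x_1\ge a-8\epsilon/\beta$, and $x_j\ge x_{j-1}-8\epsilon/\beta$ for $j\ge2$. Therefore $x_m\ge a/2$. By Parseval's identity, success places $\omega$ in a list of at most $4/a^2$ vectors determined by $f$.

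**Step 2: the frontier.** Put $\kappa=b/(4\beta^2)$. Let $A_j(t)$ and $G_j(t)$ count the requests in rounds $1,\dots,t$ to the active row of group $j$ and to the whole group. Define
$$\tilde A_j(t)=\max\{A_j(t),2G_j(t)/w\},\qquad R_j(t)=\sum_{i\le j}(\tilde A_i(t)-\kappa).$$
For $F\in\{0,\dots,m\}$, condition $C_F$ holds at time $t$ if $R_j(t)\le R_F(t)$ for all $j>F$. Once violated, it stays violated, because counts only increase.

Let $F_t$ be the least $F$ for which $C_F$ holds at time $t$. Equivalently, $F_t$ is the first maximizer of $j\mapsto R_j(t)$. Then $0=F_0\le F_1\le\dots\le F_r$.

**Step 3: blocks beyond the frontier look like noise.** Let $P$ be the law of the experiment. For $F<m$, let $Q_F$ be its law when all labels on blocks $j>F$ are made uniform.

The *$F$-view* consists of the seed, the active rows, $\omega_{\le F}$, and all samples from the rounds before the first round whose requests violate $C_F$. If there is no such round, it contains all samples. Given the seed, the active rows and $\omega$, its likelihood ratio $W_\omega$ with respect to $Q_F$ is a product of factors $1\pm\beta y\chi_{\omega_{\le j}}(u)$. There is one factor for each sample from an active row that falls in a block $j>F$.

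Suppose $\omega$ and $\omega'$ have a longest common prefix of $D\ge F$ components. By orthogonality of parities, a sample from active row $i$ multiplies $W_\omega W_{\omega'}$ by a factor whose conditional $Q_F$-mean is
$$1+\frac{\beta^2}4\,\big|\{j\in\{i-1,i\}:F<j\le D\}\big|.$$
This mean is at most $e^{\beta^2/2}$, and it equals $1$ unless $D>F$ and $F<i\le D+1$. When $D>F$, condition $C_F$ allows at most $\kappa(D+1-F)\le2\kappa(D-F)$ such samples in the view. Dividing the running product by these means gives a martingale of mean one. Hence
$$\mathbb E_{Q_F}[W_\omega W_{\omega'}]\le e^{b(D-F)/4}.\tag{5}$$

Two independent continuations of $\omega_{\le F}$ have $D-F=j$ with probability at most $2^{-bj}$. The $\chi^2$-divergence between the two laws of the $F$-view is therefore at most
$$\sum_{j\ge1}2^{-bj}e^{bj/4}\le2e^{-0.44b}.$$
Their total variation distance is at most $e^{-b/5}\le a/(16k)$.

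**Step 4: the frontier moves slowly.** A request in round $t$ is *blind* if it goes to the active row of a group $i\ge F_{t-1}+2$. Let $Z$ be the number of blind requests. Over the rounds with $F_{t-1}=F$, let $Z_F$ count the blind requests and $Y_F$ count all requests. Both are functions of the $F$-view with values in $[0,n]$.

Fix $t$ and $i\ge F+2$. Under $Q_F$, all rows of group $i$ have the same distribution. Condition on the seed, the secret, the samples before round $t$, and the other active rows. Then $I_i$ is still uniform.

Under this conditioning, the event $F_{t-1}=F$ is either impossible or equivalent to an upper bound on $\tilde A_i(t-1)$. If some value of $I_i$ meets that bound, so does every row of the group with at most $2G_i(t-1)/w$ requests. There are at least $w/2$ such rows. Thus, given also $F_{t-1}=F$, each value of $I_i$ has probability at most $2/w$. It follows that
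$$\mathbb E_{Q_F}Z_F\le(2/w)\,\mathbb E_{Q_F}Y_F.$$
We transfer both expectations to $P$ by Step 3 and sum over $F$. Since $mw\le k$,
$$\mathbb E_PZ\le\frac{2n}w+\frac{3mn}{16k}\le\frac{3n}w .$$

If $F_t>F_{t-1}+1$, then $R_{F_t}(t)>R_{F_{t-1}+1}(t)$, which means
$$\kappa(F_t-F_{t-1}-1)<\sum_{i=F_{t-1}+2}^{F_t}\tilde A_i(t).$$
All requests so far to the active rows in this sum were blind. The ranges of $i$ are disjoint for different $t$. Hence $\kappa(F_r-r)\le Z+2n/w$.

By (4), $n\le mw\kappa/40$. So $\mathbb E_PF_r\le r+m/8=m/4$, and $P(F_r=m)\le1/4$.

**Step 5: a short frontier means failure.** Fix $F<m$. On the event $F_r=F$, the output is a function of the $F$-view. Under $Q_F$, the last $m-F$ components of $\omega$ are uniform given this view. So the list from Step 1 contains $\omega$ with probability at most $4a^{-2}2^{-b(m-F)}$. By Cauchy–Schwarz and (5) with $D=m$,
$$P(\text{success},\,F_r=F)\le\Big(e^{b(m-F)/4}\cdot4a^{-2}2^{-b(m-F)}\Big)^{1/2}\le\frac2a\,e^{-b(m-F)/5}.$$
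The sum over $F<m$ is at most $4e^{-b/5}/a\le1/4$. The total success probability is at most $1/2$, so no $\epsilon$-accurate learner satisfies (4).

**Step 6: parameters.** For (b), take $a=1$, $\beta=128r\epsilon$ and $b=\lfloor d/m\rfloor$. Then $b\ge5\ln(16k)$ and $b\ge d/(16r)$. The class has at most $2^d$ elements, and (4) gives the claim.

For (a), take $a=128r\epsilon$, $\beta=1$ and $b=\lfloor\nu(a)/m\rfloor$. Then $b\ge5\ln(k/\epsilon)\ge5\ln(16k/a)$ and $b\ge\nu(a)/(16r)$. So (4) gives the claimed bound, provided $M\le\nu$. The loss on block $0$ does not depend on the hypothesis, and Massart's lemma yields
$$\rho(n)\le\min\{an/2,\ 0.6\,a\sqrt{n\nu(a)}\}.$$
Thus $M(\alpha)=1$ for $\alpha\ge a$. For $\alpha<a$,
$$M(\alpha)\le\lceil0.36\,a^2\nu(a)/\alpha^2\rceil\le a^2\nu(a)/\alpha^2\le\nu(\alpha).\qquad∎$$

## C Proof in Section 4

### C.1 Proof for Lemmas 1 and 2

*Lemma 1.* The case $T=1$ is trivial. Otherwise let $j=\lfloor T^2/2\rfloor\ge T^2/3$. Repeat each of $n$ points $j$ times. Each point then receives a symmetric coefficient whose expected magnitude is at least $\sqrt{j/2}$, by Khintchine's inequality. Jensen's inequality over the magnitudes gives $\rho(jn)\ge\sqrt{j/2}\,\rho(n)$. For $n\ge M(\alpha)/j$, we obtain $\rho(n)\le\sqrt{2j}\,\alpha n\le T\alpha n$. ∎

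*Lemma 2.* Fix a nonempty set $J\subseteq[k]$, together with signs $\zeta_i$ and sizes $n_i\in\mathcal N$ for $i\in J$. Put $n_J=\sum_{i\in J}n_i$ and $\lambda=(2|J|+1)\Lambda$. By symmetrization and bounded differences, except with probability $e^{-\lambda}$,
$$\sup_h\sum_{i\in J}\zeta_in_i\big(\bar L_i^{\,n_i}(h)-L_i(h)\big)\le2\rho(n_J)+\sqrt{n_J\lambda/2}.$$
The failure probabilities sum to at most $e^{-\Lambda}\sum_{j\ge1}(4k\Lambda e^{-2\Lambda})^j\le e^{-\Lambda}$.

Monotonicity of $\rho$ gives $2\rho(n_J)\le\frac\alpha2(n_J+M(\alpha/4))$. Since $n_J\ge4\Lambda|J|/\alpha^2$, we also have
$$\sqrt{n_J\lambda/2}\le\frac{\alpha n_J}4+\frac\lambda{2\alpha}\le\frac{\alpha n_J}2+\frac\Lambda{2\alpha}.$$
Given $h$, let $J$ be the rows whose deviation exceeds $\alpha$ in absolute value, and let $\zeta_i$ be the signs of these deviations. Subtracting $\alpha n_J$ proves the claim for $h$. Convexity extends it to mixtures. ∎

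### C.2 Proof for Lemma 3

We omit the index $i$, and write $\Phi=g+s$ and $\hat e=\hat L^0-\tau$. Choose $p_0\in V'$ with $g(p_0)\ge\sup_{V'}g-\theta$, and shift $g$ so that $g(p_0)=0$. Then $\sup_{V'}g\le\theta$.

**The noise.** Let $V''=\{p\in V:e(p)\le34\theta\}$, which is a nonrandom set containing $p_0$. Define
$$Y=\sup_{V''}(g+L-\hat L^0),\qquad Y'=\sup_{V''}(g+\hat L^1-\hat L^2).$$
Jensen's inequality over $\hat L^1$ gives $\mathbb EY'\ge\mathbb EY$. Using only $\hat L^1$ and $\hat L^2$, choose $p_2\in V''$ that attains $Y'$ to within $\theta$. Set
$$\xi=\max\big\{0,\ (\hat L^0-L)(p_0),\ (\hat L^0-L)(p_2),\ Y-\mathbb EY,\ \mathbb EY'-Y'\big\}.$$
Since $p_2$ is independent of $\hat L^0$, bounded differences give $\Pr(\xi>x)\le4e^{-n_0x^2}$. Therefore
$$\mathbb Ee^{n_0\xi^2/2}\le1+\int_1^\infty4u^{-2}\,du=5.$$

**Case $\xi>\theta$.** We have $\Phi(p_0)\ge-(4\theta+\xi-20\theta)_+\ge-\xi$. Hence
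$$\sup_V\Phi-\sup_{V'}g\ge-\xi-\theta\ge\theta-3\xi^2/\theta.$$

**Case $\xi\le\theta$.** It suffices to prove $\sup_V\Phi\ge2\theta$. Here $\hat e(p_0)\le5\theta$, so $\Phi(p_0)\ge0$, and consequently $\Phi(p_1)\ge-\theta$.

The segment from $p_0$ to $p_1$ contains a point $\tilde p$ with $e(\tilde p)=34\theta$. By concavity and (3),
$$-\theta\le\Phi(\tilde p)\le g(\tilde p)+4\theta-(\hat e(\tilde p)-20\theta).$$
Thus $Y\ge g(\tilde p)+e(\tilde p)-\hat e(\tilde p)\ge9\theta$, and so $Y'\ge Y-2\xi\ge7\theta$. Because $B\ge\hat L^1-\hat L^2-2\theta$, the choice of $p_2$ gives
$$g(p_2)+B(p_2)\ge4\theta .$$

Let $\lambda=\min\{1/2,\,2\theta/B(p_2)\}$, with $\lambda=1/2$ if $B(p_2)=0$. Put $p=(1-\lambda)p_0+\lambda p_2\in V$. Then
$$\hat e(p)\le5\theta(1-\lambda)+35\theta\lambda\le20\theta,$$
so $p$ pays no penalty. Also $\min\{B(p),2\theta\}\ge\lambda B(p_2)$. Hence
$$\Phi(p)\ge\lambda g(p_2)+2\lambda B(p_2)\ge4\lambda\theta+\lambda B(p_2)\ge2\theta .$$
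The last inequality holds because either $\lambda=1/2$ or $\lambda B(p_2)=2\theta$. ∎

### C.3 Proof for Lemma 4

Since $\tau>\mathrm{OPT}$, some $p^*$ has $e_i(p^*)\le0$ for all $i$. Let $V_t$, $U_t$ and $n_{t,i}$ be the values of $V$, $U$ and $n_i$ in Step 3 of stage $t$. We regard each pool as a prefix of a sequence drawn in advance. Note that $S\le2T\Lambda$ and $kS+1\le e^{2\Lambda}$.

**The pools.** A pool size within the budget of Step 1 has the form $2^jn_{\min}$ with $2^j\le1+\alpha^2N\le e^\Lambda$. There are at most $2\Lambda$ such sizes. Each doubling adds at least $n_{\min}$ samples, so there are at most $K$ doublings in total.

Assume the conclusion of Lemma 2 for the pools, which fails with probability at most $e^{-\Lambda}$. Then, for any sizes within the budget, the set (2) contains $p^*$. Moreover, every $p$ in that set satisfies
$$\sum_in_i(e_i(p)-2\alpha)_+\le2\alpha N.\tag{6}$$
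In particular, for such $p$,
$$n_i\ge N/T\quad\Longrightarrow\quad e_i(p)\le2\alpha+2\theta\le4\theta.\tag{7}$$

**The fresh samples.** Let $X_{t,i}$ be the sum of $e_i(p_{t'})-2\alpha$ over accepted stages $t'<t$. Let $\hat X_{t,i}$ be the algorithm's estimate of it. Acceptance is decided without using $\tilde L'$, so $\hat X_{t,i}-X_{t,i}$ is a martingale in $t$. By the Azuma–Hoeffding inequality applied to the individual draws, each of the bounds
$$|\tilde L_{t,i}-L_i(p_t)|\le\theta,\qquad|\hat X_{t+1,i}-X_{t+1,i}|\le\theta\tag{8}$$
fails with probability at most $2\exp(-2\theta^2n_{\rm ev}/S)\le2e^{-4\Lambda}$. So (8) holds for all $t$ and $i$, except with probability $e^{-\Lambda}$.

By (7) and (8), an accepted proposal has $e_i(p_t)\le36\theta$ on every row. A row flagged at stage $t$ has $e_i(p_t)\ge34\theta$.

The next three parts bound the number of flags. They are unnecessary when the preparation is skipped, since then no row is flagged.

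**The predictions.** Apply Lemma 2 with $\theta$ in place of $\alpha$ and $\mathcal N=\{n_0\}$. Except with probability $3e^{-\Lambda}$, each of the three predictions has $\mathrm{Dist}_\theta(L,\hat L^j)\le T\theta/2$.

Let $\Psi_t=\sup_{V_t}\sum_{i\in U_t}s_i$. Bounding $s_i$ by $2B_i$ from above, and evaluating at $p^*$ from below, gives
$$-T\theta/2\le\Psi_t\le2T\theta.\tag{9}$$

**Reuse of the predictions.** A *record* specifies the doublings and the flagged row, if any, at each of the $S$ stages. Call it admissible if three conditions hold:

- it respects the budget in Step 1;
- its flagged rows are distinct;
- each flag is followed by a stage in which that row has pool size at least $N/T$.

The number of admissible records is at most $(kS+1)^K(k+1)^S\le e^\Gamma$, where $\Gamma=2\Lambda K+\Lambda S$.

Condition on the pool sequences and fix an admissible record. This determines all the sets $V_t$ and $U_t$, independently of the preparation samples. Suppose the record flags rows $i_1,\dots,i_m$ at stages $t_1<\dots<t_m$. Conditionally on the other rows' preparation samples, (7) allows us to apply Lemma 3 to row $i_j$ with
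$$V=V_{t_j},\qquad V'=V_{t_j+1},\qquad g=\sum_{i\in U_{t_j+1}}s_i.$$
Let $\xi_j$ be the resulting variable.

The variables $\xi_{j+1},\dots,\xi_m$ do not depend on the preparation samples of row $i_j$, because that row has left $U$. Integrating over rows $i_1,i_2,\dots,i_m$ in this order gives
$$\mathbb E\exp\Big(\frac{n_0}2\sum_j\xi_j^2\Big)\le5^m.$$
By Markov's inequality and a union bound, except with probability $e^{-\Lambda}$, every admissible record satisfies
$$\frac3\theta\sum_j\xi_j^2\le\frac{6(m\ln5+\Gamma+\Lambda)}{n_0\theta}\le\frac{m\theta}2+T\theta.\tag{10}$$
The last inequality uses $n_0\theta^2\ge12\ln5$ and $6(\Gamma+\Lambda)\le12\Lambda K+13T\Lambda^2\le Tn_0\theta^2$.

All the events above hold together with probability at least $1-6e^{-\Lambda}$. We assume them from now on.

**The number of flags.** Suppose the run reaches Step 3 of stage $t$ with $m$ rows flagged. Its record so far, padded with empty stages, is admissible. An accepted stage does not increase $\Psi$, since $V$ shrinks and $U$ is unchanged. At stage $t_j$, the proposal satisfies the hypotheses on $p_1$ in Lemma 3. Thus
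$$\Psi_{t_j}-\Psi_{t_j+1}\ge\theta-3\xi_j^2/\theta.$$
Summing and using (9) and (10) gives $m\theta/2-T\theta\le5T\theta/2$. Therefore
$$m\le7T.\tag{11}$$

**The weights.** Define
$$u_{t,i}=\frac1k\max_{t'\le t}\exp\big(X_{t',i}/(36\theta)\big).$$
Step 1 and (8) give $n_{t,i}\ge Nu_{t,i}$. In an accepted stage, we use (6) and the bound $e^x\le1+2x$ on $[0,1]$ to get
$$\sum_i(u_{t+1,i}-u_{t,i})\le\frac2{36\theta}\sum_iu_{t,i}\big(e_i(p_t)-2\alpha\big)_+\le\frac1{9T}.$$
The weights do not change in other stages, and at most $T\Lambda$ stages are accepted. Throughout the run, therefore,
$$\sum_iu_{t,i}\le1+\Lambda/9.\tag{12}$$

**The run does not fail.** Suppose it has not failed before stage $t$. By (11) for the preceding stage, at most $7T+1\le8T$ rows are flagged. A pool that has been doubled is less than twice the largest size ever required of it. By (8) and (12), Step 1 of stage $t$ gives
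$$\sum_i(n_{t,i}-n_{\min})\le2\Big(2e^{1/36}N(1+\Lambda/9)+8N\Big)\le4\Lambda N.$$
So the budget is respected, and $V_t$ is nonempty because it contains $p^*$. By induction, neither Step 1 nor Step 2 ever fails. At most $8T$ of the $S$ stages flag a row, so $T\Lambda$ proposals are accepted.

**Accuracy.** At termination, (12) gives
$$X_i\le36\theta(\ln k+\Lambda/9)\le40\theta\Lambda$$
for every row. Dividing by $T\Lambda$ yields $e_i(\bar p)-2\alpha\le40\alpha$. ∎

### C.4 Proof for Theorem 2

If $T>\lceil1/\alpha\rceil$, replace it by $\lceil1/\alpha\rceil$. Start with the interval $[\tau_-,\tau_+]=[0,1]$ and store an arbitrary hypothesis. Repeat the following $\lceil\log_2(1/\alpha)\rceil$ times, with new samples each time.

Run PPH at the midpoint $\tau$. If it returns a mixture, evaluate that mixture on $\lceil\Lambda/\alpha^2\rceil$ fresh samples per row. If all these empirical losses are at most $\tau+43\alpha$, store the mixture and set $\tau_+=\tau$. In every other case, set $\tau_-=\tau$.

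Each evaluation is accurate to $\alpha$ on all rows, except with probability $e^{-\Lambda}$. Together with Lemma 4, the total failure probability is at most $7e^{-\Lambda}/\alpha\le\delta$. Otherwise two invariants hold: $\tau_-\le\mathrm{OPT}$, and the stored mixture has worst loss at most $\tau_++44\alpha$. At the end $\tau_+-\tau_-\le\alpha$, so this loss is at most $\mathrm{OPT}+45\alpha=\mathrm{OPT}+\epsilon$.

Each repetition takes at most $2S+2$ rounds. Whatever the value of $\tau$, it uses at most
$$3kn_0+kn_{\min}+4\Lambda N+2kSn_{\rm ev}+k\lceil\Lambda/\alpha^2\rceil$$
samples. Since $S=\tilde O(T)$, $\theta=T\alpha$ and $T\le2/\alpha$, all terms except the first sum to $\tilde O(M(c\epsilon)+k/\epsilon^2)$. Since $K=\tilde O(1+\min\{k,\epsilon^2M(c\epsilon)\})$, the first term is
$$\tilde O\Big(\frac kTM(cT\epsilon)+\frac k{T^3}\min\Big\{M(c\epsilon),\frac k{\epsilon^2}\Big\}+\frac k{\epsilon^2}\Big).$$
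It is absent when the preparation is skipped. ∎

## D Discussions on Future Directions

**The Cost of Reuse.** The fourth term of (1) is harmless for VC classes at every accuracy, and for nonparametric classes in the range of Corollary 3. For nonparametric classes at larger $\epsilon$ it can dominate, and then our bounds do not match. We do not know whether it can be removed.

**Computation.** Our results concern samples and rounds only. Step 3 of PPH is a concave maximization over mixtures, and we do not claim that it reduces to polynomially many calls to an empirical risk minimizer.

**Particular Classes.** The upper bound holds for each class, whereas the lower bound exhibits a hard class with the given profile or VC dimension. Halfspaces or Lipschitz functions might be learnable in still fewer rounds.
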